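# How narrow can a quadratic network for modular arithmetic be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many hidden neurons a two-layer network with quadratic activation, one-hot inputs and arbitrary real weights needs in order to do modular arithmetic. We show that (i) for every even modulus $p$, the smallest width at which the MSE loss on modular addition can be exactly zero is $\lceil 7p/4\rceil-2$; (ii) for multiplication modulo an odd prime $p$, it is $\lceil 7(p-1)/4\rceil$ or one less; (iii) for addition with odd $p$, it lies between $16p/9-O(p/\log p)$ and $2p-1$, so addition modulo a large prime needs linearly more neurons than multiplication; and (iv) for $100\%$ accuracy on addition, with no condition on the loss, the smallest width is two. The results concern which weights exist, not which weights training finds.

## 1 Introduction and overview of literature

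Grokking, the delayed generalization observed in [1], has a solvable model due to Gromov [2]: a two-layer network with quadratic activation, trained on modular addition with the MSE loss. His analytic weights are cosines with random phases. Squaring produces the desired wave together with unwanted ones, which average out as the width $N$ tends to infinity. He also observed that optimizers reach perfect accuracy at smaller widths than the random phases do. We ask how far the width can be reduced by any choice of weights.

Later work replaced random phases by designed ones. Morwani et al. [3] attain the maximum margin at width $4(p-1)$, or eight neurons per frequency, and the exact solution in [4] has the same size. Marchetti et al. [5] give exact solutions of width $6\lfloor p/2\rfloor$. Tian [6], using a loss that ignores the mean of the logits, constructs solutions with four or six neurons per frequency and about $2p$ neurons in total. This is the smallest width we know of in the literature. Doshi et al. [7] extend the random-phase solution to multiplication through the discrete logarithm.

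In the other direction, an exact network yields a real bilinear algorithm for cyclic convolution, apart from its zero frequency. Winograd's theorem [8] therefore gives $N\ge 3p/2-O(1)$, and we know of no better bound. This argument sees only the product $2ab$ in $(a+b)^2$. It ignores the cost of cancelling $a^2+b^2$.

Thus the minimal width was known to lie between roughly $3p/2$ and $2p$. We improve the lower bound for all large $p$, and for even $p$ we improve both bounds until they meet.

Two ingredients have earlier sources. Lemma 1 is a case of the splitting theorem of Lovitz and Petrov [9], and we include a direct proof. The two-neuron classifier uses the identity behind the "pizza" algorithm of Zhong et al. [10]. Width-two classifiers for the sine activation appear in [11].

## 2 Set up and overview of results

Let $G$ be a finite abelian group, the main case being $G=\mathbb Z_p$. On one-hot inputs $n,m\in G$, the network of [2] computes

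$$h_q(n,m)=\sum_{k=1}^N W_{qk}\,z_k(n,m),\qquad z_k(n,m)=\big(a_k(n)+b_k(m)+c_k\big)^2. \tag{1}$$

All weights are real, and normalization factors are absorbed into them. The constant $c_k$ can be absorbed into $a_k$, so hidden biases make no difference.

The network is *exact* if $h_q(n,m)=\delta(n+m-q)$ for all $n,m,q$. Equivalently, the span of the $z_k$ contains every function of $n+m$. Let $N_0(G)$ be the smallest width of an exact network.

We write the characters of $G$ as $\chi_\omega$, with the *frequencies* $\omega$ forming an additive group. For $\mathbb Z_p$ these are $\chi_\omega(n)=e^{2\pi i\omega n/p}$.

- A *mode* is a set $\{\omega,-\omega\}$. It is *real* if $2\omega=0$ and *complex* otherwise. Let $s$ be the number of real modes, including $\{0\}$.
- The *double* of $\mu=\{\pm\omega\}$ is $2\mu=\{\pm2\omega\}$, and $\mu$ is a *half* of $2\mu$.
- A *harmonic* is a complex mode that has a half. It then has exactly $s$ halves, all complex.

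Let $H(G)$ be the number of harmonics, and put

$$R(G)=s+3\cdot\frac{|G|-s}{2}.$$

This counts one neuron per real mode and three per complex mode, which is the real tensor rank of convolution on $G$. For cyclic groups,

$$R(\mathbb Z_p)+H(\mathbb Z_p)=\begin{cases}\left(\frac{3p}{2}-1\right)+\left(\lceil \frac p4\rceil-1\right)=\lceil \frac{7p}{4}\rceil-2,& p\text{ even},\\[4pt] \frac{3p-1}{2}+\frac{p-1}{2}=2p-1,& p\text{ odd}.\end{cases} \tag{2}$$

We show that one extra neuron per harmonic always suffices, and that for even $p$ nothing smaller works. The results for modular arithmetic are as follows.

| Task and requirement | Lower bound on width | Upper bound on width |
|---|---|---|
| $n+m$, even $p$, zero loss | $\lceil 7p/4\rceil-2$ | $\lceil 7p/4\rceil-2$ |
| $nm$, odd prime $p$, zero loss | $\lceil 7(p-1)/4\rceil-1$ | $\lceil 7(p-1)/4\rceil$ |
| $n+m$, odd $p$, zero loss | $16p/9-O(p/\log p)$ | $2p-1$ |
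| $n+m$, $p\ge2$, $100\%$ accuracy | $2$ | $2$ |

The lower bounds assume nothing about the size, symmetry or periodicity of the weights.

## 3 Upper bounds: analytic expressions for the weights

### 3.1 Modular addition

**Claim I.** For every finite abelian group, $N_0(G)\le R(G)+H(G)$.

**Proof.** Take one constant neuron. For each nonzero real frequency take the neuron

$$(\chi_\omega(n)+\chi_\omega(m))^2=2+2\chi_\omega(n+m).$$

For each complex mode choose a representative $\omega$, and write $\chi_\omega(n)=e^{ix}$ and $\chi_\omega(m)=e^{iy}$. Take the four neurons

$$C_\varphi=\big(\cos(x+\varphi)+\cos(y+\varphi)\big)^2,\qquad S_\varphi=\big(\sin(x+\varphi)-\sin(y+\varphi)\big)^2,\qquad \varphi=\pm\frac\pi8 .$$

They satisfy

$$C_\varphi+S_\varphi=2+2\cos(x+y+2\varphi), \tag{3}$$

$$C_\varphi-S_\varphi=\cos(2x+2\varphi)+\cos(2y+2\varphi)+2\cos(x-y). \tag{4}$$

By (3), the span of all these neurons contains every function of $n+m$. By (4),

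$$(C_{-\pi/8}-S_{-\pi/8})-(C_{\pi/8}-S_{\pi/8})=\sqrt2\,\big(\operatorname{Im}\chi_{2\omega}(n)+\operatorname{Im}\chi_{2\omega}(m)\big). \tag{5}$$

So the four neurons of a mode lie in the span of three of them and the function (5). That function vanishes if $2\omega$ is real. Otherwise it depends, up to sign, only on the harmonic $\{\pm2\omega\}$. The total span therefore has dimension at most $R(G)+H(G)$. Keep a subset of the neurons that forms a basis. ∎

For odd $p$ this uses four neurons per frequency, essentially the count in [6]. For even $p$, the frequencies $\omega$ and $p/2-\omega$ have the same harmonic, and together they need only seven neurons.

### 3.2 Other modular functions

**Corollary 1.** For arbitrary functions $F,f_1,f_2$ on $\mathbb Z_p$, the task $F(f_1(n)+f_2(m))$ has a zero-loss network of width (2).

**Proof.** Compose the first-layer weights with $f_1$ and $f_2$, and add the readout rows over each fibre of $F$. Invertibility of $F$ is not needed. ∎

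**Corollary 2.** Multiplication modulo an odd prime $p$ has a zero-loss network of width $\lceil 7(p-1)/4\rceil$.

**Proof.** Apply the construction to the cyclic group $\mathbb F_p^\times$, and extend its characters by $\chi(0)=0$. Written in terms of $\chi(n)$ and $\chi(m)$, the identities above remain valid, except that the additive constant $2$ becomes $e=\mathbf 1_{n\ne0}+\mathbf 1_{m\ne0}$.

Replace the constant neuron by the three neurons $e^2$, $(e-1)^2$ and $(e-2)^2$. These span all functions of $e$, including $1$, $e$ and $\mathbf 1_{nm\ne0}$. The span now contains every function of $nm$. The width is (2), evaluated at $p-1$, plus two. ∎

### 3.3 Perfect accuracy

Here we ask only that the correct logit be strictly the largest on every input.

**Claim II.** For every $p\ge2$, the smallest width that gives $100\%$ accuracy on addition modulo $p$ is two.

**Proof.** Put $x=2\pi(n+\frac14)/p$ and $y=2\pi m/p$. Also put $\psi_q=\pi(q+\frac14)/p$ and $w_q=(\cos^2\psi_q,\sin^2\psi_q)$. Then

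$$\big((\cos x+\cos y)^2,\ (\sin x+\sin y)^2\big)=4\cos^2\!\Big(\frac{x-y}{2}\Big)\,w_{(n+m)\bmod p}.$$

The scalar factor is positive, because the odd number $4(n-m)+1$ is not a multiple of $2p$.

For $q\not\equiv q'\pmod p$, neither $\psi_q-\psi_{q'}$ nor $\psi_q+\psi_{q'}$ lies in $\pi\mathbb Z$. Hence the $w_q$ are distinct. Their coordinates sum to one, so no two are parallel. With readout rows $w_q/\|w_q\|$, Cauchy–Schwarz shows that the correct logit is the unique maximum.

A single neuron is nonnegative, so it selects the same label whenever it selects one at all. ∎

## 4 Lower bounds: properties of all exact solutions

### 4.1 General properties

Fix an exact network. By adjusting $c_k$, assume that $a_k$ and $b_k$ have mean zero. From now on all spans are complex, and $Z$ is the span of the $z_k$.

Project functions on $G\times G$ onto those with mean zero in each variable separately. This sends $z_k$ to $2a_k\otimes b_k$, and its kernel consists of the functions $f(n)+g(m)$. Choose a set $K$ of neurons such that the $a_k\otimes b_k$, $k\in K$, form a basis of the image of $Z$.

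Let $\Lambda$ be the space of functions $f(n)+g(m)$ in $Z$ for which $f$ and $g$ have mean zero. Since $1\in Z$,

$$N\ge\dim Z=1+|K|+\dim\Lambda. \tag{6}$$

The *spectrum* of an element of $\Lambda$ is the set of frequencies that occur in $f$ or in $g$.

For each $\omega\ne0$, exactness gives a unique expansion

$$\chi_\omega\otimes\chi_\omega=\sum_{k\in K}r_{\omega k}\,a_k\otimes b_k. \tag{7}$$

The function $\sum_k r_{\omega k}z_k-2\chi_\omega\otimes\chi_\omega$ lies in $Z$. After subtracting its mean, we obtain

$$\rho_\omega=\sum_{k\in K} r_{\omega k}\Big[(a_k^2+2c_ka_k)(n)+(b_k^2+2c_kb_k)(m)\Big]-\text{const}\ \in\ \Lambda. \tag{8}$$

These are the unwanted waves. By (6), each dimension they span costs a neuron.

Join the frequency $\omega$ to the neuron $k$ when $r_{\omega k}\ne0$. A *block* is a connected component of this graph that contains a frequency. The weights are real, so $r_{-\omega,k}=\overline{r_{\omega k}}$. The frequencies in a block therefore form a union of modes.

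**Lemma 1.** A block with frequency set $S$, where $|S|=d$, has at least $2d-1$ neurons. If equality holds, all of its $a_k$ and $b_k$ lie in $\operatorname{span}\{\chi_\omega:\omega\in S\}$.

**Proof.** Grow a set $J$ of neurons, starting from one neuron of the block. At each step, choose an unused frequency adjacent to $J$ and add all its neighbours to $J$. Let $X$ and $Y$ be the spans of the $a_k$ and of the $b_k$ over $k\in J$. We show that throughout this process

$$\dim X+\dim Y\le |J|+1. \tag{9}$$

This holds at the start. Suppose that the frequency $\omega$ brings $\nu$ new neurons. By (7),

$$M:=\chi_\omega\otimes\chi_\omega-\sum_{k\text{ new}}r_{\omega k}\,a_k\otimes b_k=\sum_{k\text{ old}}r_{\omega k}\,a_k\otimes b_k .$$

The right side lies in the old $X\otimes Y$. It is nonzero, since the products are independent and $\omega$ has an old neighbour.

Write the middle expression as $\sum_{i=0}^{\nu}x_i\otimes y_i$. By (7), $\chi_\omega$ belongs to both enlarged spaces, so these are $X+\operatorname{span}\{x_i\}$ and $Y+\operatorname{span}\{y_i\}$. Let $\Delta_X$ and $\Delta_Y$ be the increases in dimension.

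Reducing the second factor modulo the old $Y$ turns $M$ into zero. Sylvester's rank inequality then gives

$$\dim\operatorname{span}\{x_i\}+\Delta_Y\le\nu+1.$$

The column space of $M$ is a nonzero subspace of $X\cap\operatorname{span}\{x_i\}$, so $\Delta_X\le\dim\operatorname{span}\{x_i\}-1$. Hence $\Delta_X+\Delta_Y\le\nu$, which preserves (9).

At the end, both $X$ and $Y$ contain the $d$ characters of the block. Both assertions now follow from (9). ∎

Call a block *tight* if it has exactly $2d-1$ neurons. In a tight block, write

$$a_k=\sum_{\gamma\in S}u_{\gamma k}\chi_\gamma,\qquad b_k=\sum_{\gamma\in S}v_{\gamma k}\chi_\gamma,$$

and regard $u_\gamma,v_\gamma,r_\gamma$ as vectors in $\mathbb C^{2d-1}$. Products of vectors are coordinatewise, and $\langle x,y\rangle=\sum_kx_ky_k$, without conjugation. We have $u_{-\gamma}=\overline{u_\gamma}$ and $v_{-\gamma}=\overline{v_\gamma}$. Equation (7) becomes

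$$\langle r_\omega,u_\gamma v_\delta\rangle=\begin{cases}1,&\omega=\gamma=\delta,\\0,&\text{otherwise}.\end{cases} \tag{10}$$

In particular, each of the three families of vectors is linearly independent. The space

$$O=\{x:\langle r_\omega,x\rangle=0\text{ for all }\omega\in S\}$$

has dimension $d-1$ and contains $u_\gamma v_\delta$ whenever $\gamma\ne\delta$.

The next lemma is the main step. It will show that a small tight block cannot cancel its own doubled frequencies.

**Lemma 2.** Suppose that a tight block consists of one or two modes, all complex, and let $\beta\in S$. Then $u_\beta^2$ and $v_\beta^2$ do not both lie in $O$.

**Proof.** If $d=4$, write $S=\{\pm\alpha,\pm\beta\}$ and let $T=\operatorname{span}\{v_\alpha,v_{-\alpha}\}$. If $d=2$, let $T=0$. Let $I$ be the common support of $u_\beta$ and $u_{-\beta}$, and let $O_I$ consist of the vectors of $O$ supported in $I$.

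*Step 1: no coordinate vanishes on all of $O$.* Otherwise some coordinate vector would be a combination $\sum_\omega t_\omega r_\omega$. By (7), this would give $a_k\otimes b_k=\sum_\omega t_\omega\chi_\omega\otimes\chi_\omega$. The left side has rank one, so exactly one $t_\omega$ is nonzero. But the real function $a_k$ cannot be proportional to a nonreal character.

*Step 2: we have*

$$O_I=u_\beta\cdot(\mathbb Cv_{-\beta}+T). \tag{11}$$

The right side is contained in $O_I$ by (10). The functional $x\mapsto\langle r_{-\beta},u_{-\beta}x\rangle$ depends only on $x|_I$. It vanishes on $T$ and equals one on $v_{-\beta}$. So the right side of (11) has dimension $1+\tau$, where $\tau=\dim(T|_I)$. This proves (11) when $d=2$, and also when $d=4$ and $\tau=2$.

In the remaining cases $d=4$ and $\tau<2$, so $I$ omits a coordinate. Step 1 gives $\dim O_I\le2$, which settles $\tau=1$.

Finally let $\tau=0$, and suppose for contradiction that $\dim O_I=2$. The vectors $v_{\pm\alpha}$ are supported in the complement $I^c$. The vector $u_{-\alpha}v_\alpha\in O$ is nonzero, because it has the same support as $u_\alpha v_\alpha$. It therefore spans $O$ together with $O_I$. By (10),

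$$\mathbb C^7=\big(O_I+\operatorname{span}\{u_\beta v_\beta,\,u_{-\beta}v_{-\beta}\}\big)\ \oplus\ \operatorname{span}\{u_{-\alpha}v_\alpha,\,u_\alpha v_\alpha,\,u_{-\alpha}v_{-\alpha}\}.$$

The two summands are supported in $I$ and $I^c$, so they equal $\mathbb C^I$ and $\mathbb C^{I^c}$. Now $r_{\pm\beta}$ annihilate the second summand and $r_{\pm\alpha}$ annihilate the first. Their supports are therefore disjoint, which contradicts the connectedness of the block. This proves (11).

*Step 3: the consequence of $u_\beta^2\in O$.* If $u_\beta^2\in O$, then (11) gives $\lambda\in\mathbb C$ and $w\in T$ such that, on $I$,

$$u_\beta=\lambda v_{-\beta}+w,\qquad u_{-\beta}=\bar\lambda v_\beta+\bar w .$$

Evaluate $\langle r_{-\beta},u_\beta u_{-\beta}\rangle$ using (10). Substituting for the first factor gives $\lambda$, while substituting for the second gives $0$. Hence $\lambda=0$.

The two independent vectors $u_{\pm\beta}|_I$ thus lie in $T|_I$. This is impossible when $d=2$. When $d=4$ it forces $\tau=2$. Then $O=O_I$, and Step 1 shows that $I$ contains every coordinate. Therefore

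$$u_\beta\in\operatorname{span}\{v_\alpha,v_{-\alpha}\}.$$

*Step 4: conclusion.* If also $v_\beta^2\in O$, then exchanging the two inputs gives $v_\beta\in\operatorname{span}\{u_\alpha,u_{-\alpha}\}$. So $u_\beta v_\beta$ is a combination of products $u_\gamma v_\delta$ with $\gamma,\delta\in\{\pm\alpha\}$. All of these are annihilated by $r_\beta$, whereas $\langle r_\beta,u_\beta v_\beta\rangle=1$. ∎

Call $\beta\in S$ *isolated* if $2\beta\notin S\cup\{0\}$ and the only solution of $\gamma+\delta=2\beta$ with $\gamma,\delta\in S$ is $\gamma=\delta=\beta$. For isolated $\beta$ in a tight block, the coefficients of $\chi_{2\beta}(n)$ and $\chi_{2\beta}(m)$ in (8) are $\langle r_\omega,u_\beta^2\rangle$ and $\langle r_\omega,v_\beta^2\rangle$. The biases $c_k$ contribute only frequencies in $S$. Lemma 2 therefore gives the following.

**Corollary 3.** If $\beta$ is isolated in a block as in Lemma 2, then $\Lambda$ contains a function whose spectrum contains $2\beta$ and is contained in $S\cup(S+S)$.

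Call a complex mode *cheap* if it forms a block by itself with three neurons, and *expensive* otherwise. The *order* of a mode is the additive order of its frequencies. In a cheap mode of order greater than four, both frequencies are isolated.

**Lemma 3.** Let $\mathcal M$ be a set of cheap modes of order greater than four whose doubles are distinct. If $\mathcal M$ contains exactly $c$ cycles of the doubling map, then $\dim\Lambda\ge|\mathcal M|-c$.

**Proof.** For $\mu\in\mathcal M$, Corollary 3 gives $g_\mu\in\Lambda$ whose spectrum lies in $\mu\cup2\mu$ and meets $2\mu$. Delete one mode from each cycle, and suppose that the remaining $g_\mu$ satisfy a nontrivial linear relation.

If $g_\mu$ occurs in this relation, its component at $2\mu$ can be cancelled only by $g_{2\mu}$. The modes that occur thus form a nonempty finite set closed under doubling. Such a set contains a cycle, which is a contradiction. ∎

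### 4.2 Even moduli and multiplication

**Claim III.** Let $G$ be a finite abelian group of even order. Assume that $s\ge4$, or that $G$ has at most two elements of order three. Then $N_0(G)=R(G)+H(G)$. In particular, for every even $p$,

$$N_0(\mathbb Z_p)=\lceil 7p/4\rceil-2.$$

**Proof.** The upper bound is Claim I. For the lower bound, let $E$ be the number of expensive modes.

Allot one neuron to each nonzero real mode and three to each complex mode. By Lemma 1, a block with $j\ge2$ modes exceeds its allotment by at least $j-1\ge j/2$. An expensive mode that forms a block alone exceeds its allotment by at least one. So (6) gives

$$N\ge R(G)+\frac E2+\dim\Lambda. \tag{12}$$

Call a harmonic $\eta$ *served* if it has a cheap half different from $\eta$. Such a half has order greater than four: its double is complex, and only modes of order three or one equal their own doubles.

For each served harmonic choose one such half. Whenever possible, choose one that is not periodic under doubling. Let $\mathcal M$ be the set of chosen halves, and let $c$ be the number of doubling cycles it contains. Lemma 3 gives

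$$\dim\Lambda\ge|\mathcal M|-c. \tag{13}$$

We now count expensive modes. Distinct harmonics have disjoint sets of halves, and $s\ge2$ because $|G|$ is even.

- **Cycles in $\mathcal M$.** Each has length at least two and consists of served harmonics whose chosen halves are periodic. Doubling is injective on periodic modes, so each of these harmonics also has a nonperiodic half. That half is expensive, since otherwise we would have chosen a nonperiodic half. Each cycle therefore contributes at least one to $E/2$.
- **Unserved harmonics of order other than three.** All $s$ halves are expensive, so each such harmonic contributes at least one to $E/2$.
- **Unserved harmonics of order three.** At least $s-1$ halves are expensive. The contribution is at least one if $s\ge4$. If $s=2$, it is at least $1/2$, and by hypothesis there is at most one such harmonic.

There are $H(G)-|\mathcal M|$ unserved harmonics, so

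$$\frac E2\ge c+H(G)-|\mathcal M|-\frac12.$$

Together with (12) and (13), this gives $N\ge R(G)+H(G)-\frac12$. Since $N$ is an integer, the claim follows. ∎

**Corollary 4.** For an odd prime $p$, the smallest width giving zero loss on $nm\bmod p$ is $\lceil7(p-1)/4\rceil$ or one less.

**Proof.** The upper bound is Corollary 2. For the lower bound, restrict a zero-loss network of width $N$ to nonzero inputs. This kills the nonzero function $h_0$, so at most $N-1$ of the restricted neurons are linearly independent. A basis among them gives an exact network for $\mathbb F_p^\times\cong\mathbb Z_{p-1}$. Now apply Claim III. ∎

### 4.3 Odd moduli

When $p$ is odd, doubling is injective and two modes cannot share a harmonic.

**Claim IV.** For odd $p\ge3$,

$$\frac{16p}{9}-O\!\Big(\frac{p}{\log p}\Big)\le N_0(\mathbb Z_p)\le2p-1,$$

with an absolute implied constant.

**Proof.** The upper bound is Claim I. For the lower bound, note that all nonzero modes are complex, so every block has an even number $d$ of frequencies. Let $t_2$ and $t_4$ count the tight blocks with $d=2$ and $d=4$.

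By Lemma 1, every other block has at least $16d/9$ neurons. Since $3=\frac{32}9-\frac59$ and $7=\frac{64}9-\frac19$, inequality (6) gives

$$N\ge\frac{16}9(p-1)-\frac{4t_2+(t_2+t_4)}9+\dim\Lambda. \tag{14}$$

We bound $t_2$ and $t_2+t_4$ separately. In both bounds we discard the $O(1)$ blocks that contain a frequency of order at most ten.

*Bounding $t_2$.* A frequency in a doubling cycle of modes of length $\ell$ satisfies $(2^\ell\pm1)\omega=0$. At most $2^{\ell+1}$ frequencies do so. Hence there are $O(\sqrt p)$ cycles of length at most $\frac12\log_2p$, and there are $O(p/\log p)$ longer ones. Lemma 3 gives

$$t_2\le\dim\Lambda+O(p/\log p). \tag{15}$$

*Bounding $t_2+t_4$.* Each remaining tight block with $d\le4$ has an isolated frequency. This is clear for $d=2$. Let $S=\{\pm\alpha,\pm\beta\}$. Since doubling is injective and $3\beta\ne0$, the frequency $\beta$ can fail to be isolated only if $\alpha\in\{\pm2\beta,\pm3\beta\}$. If both $\alpha$ and $\beta$ failed, we would have $(ij\pm1)\beta=0$ for some $i,j\in\{2,3\}$. Then $\beta$ would have order at most ten.

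For each such block $B$, with frequency set $S_B$, Corollary 3 gives $g_B\in\Lambda$ whose spectrum meets $2S_B=\{2\gamma:\gamma\in S_B\}$. The sets $2S_B$ are pairwise disjoint. For $d=4$, the spectrum of $g_B$ lies in $2S_B$ together with the modes of

$$\alpha,\qquad\beta,\qquad\alpha+\beta,\qquad\alpha-\beta .$$

For $d=2$ it lies in $2S_B\cup S_B$. In either case it meets at most five of the sets $2S_{B'}$.

From the $g_B$, choose a basis of their span. Every frequency that occurs in some $g_B$ occurs in a basis element. The spectra of the basis elements therefore meet every set $2S_B$, and so

$$t_2+t_4\le5\dim\Lambda+O(1). \tag{16}$$

Substituting (15) and (16) into (14) cancels $\dim\Lambda$ and proves the claim. ∎

By Claim IV and Corollary 4, zero loss on addition modulo a prime $p$ requires at least $(\frac1{36}-o(1))p$ more neurons than zero loss on multiplication.

## 5 Conclusions and discussions

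### 5.1 Conclusions

The random-phase solution of [2] reaches zero loss in the limit of infinite width. For even $p$, exactly $\lceil7p/4\rceil-2$ neurons are necessary and sufficient. For example, addition modulo $96$ needs $166$ neurons, and multiplication modulo $97$ needs $167$ or $168$.

The count has two parts. The first is the tensor rank of convolution. The second is one neuron for each harmonic created by the activation. Perfect accuracy is a much weaker requirement, since two neurons achieve it for addition at every modulus.

### 5.2 Discussions

We have not determined the minimal width for odd $p$: the constants $16/9$ and $2$ do not meet. Our lower bound uses the unwanted waves only in blocks with at most two modes. To reach $2p$ through (6), one would need to show that the waves (8) span about one dimension per tight block, for blocks of every size.

Our lower bounds concern loss exactly zero on the full table. They do not exclude narrower networks whose loss tends to zero as their weights diverge. They also do not give the smallest loss attainable at a prescribed smaller width.

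Finally, the narrowest solutions constructed here use the linear relation (5) between neurons of two different frequencies. We do not know whether gradient descent finds such relations when the width is scarce.
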